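# PRIORITY-AWARE EXPLAINABLE CLUSTERING BY DELETING ONE CUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Priority-aware explainable clustering asks for a small threshold tree that is more accurate near important centers than near the others. Anonymous (2027) showed that, when $k$ centers are divided into classes $P_1,\dots,P_s$, a random tree with $sk$ leaves can achieve competitive ratio $O(\log s\log|P_i|)$ for class $P_i$ under the $\ell_1$ norm.

We give a short proof of this theorem from first principles, with the explicit ratio $(5+2\ln s)(5+2\ln|P_i|)$. We change one step of the algorithm, the choice of class representatives. The analysis then rests on the fact that an i.i.d. sequence remains i.i.d. when one term is deleted. The known $O(\log k)$ bound for ordinary explainable $k$-medians is not assumed, since it is a special case of our key lemma. Two short appendices derive the guarantee for fully ranked centers and the tight bound $1+H_{k-1}$ of Gupta et al. (2023).

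## 1 INTRODUCTION

A $k$-medians clustering sends each point $x\in\mathbb R^d$ to the nearest of $k$ reference centers. To make this assignment easier to read, Moshkovitz, Dasgupta, Rashtchian, and Frost (2020) replaced it with a *threshold tree* $\mathcal T$. Each internal node compares one coordinate of $x$ with a number, and each leaf names a center. The point pays $\|x-\mathcal T(x)\|_1$, where $\mathcal T(x)$ is the center named by the leaf it reaches. With $k$ leaves, the best possible worst-case increase in cost is a factor of $\Theta(\log k)$.

Anonymous (2027) proved that a tree with more leaves can protect small classes of centers much better. Their proof bounds the cost of a set elimination game with several winners. It passes to continuous time, sets aside "surprise sets," and treats three further cases, one of which is divided into logarithmically many phases. It also imports two lemmas of Makarychev and Shan (2023) and the $O(\log k)$ bound for trees with $k$ leaves.

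**Our results.** We prove their main theorem without these ingredients.

**Theorem 1.1.** *Let a set $C\subseteq\mathbb R^d$ of $k$ centers be partitioned into nonempty classes $P_1,\dots,P_s$. In polynomial time, one can sample a threshold tree $\mathcal T$ with $sk$ leaves such that, for all $x\in\mathbb R^d$, $i\in[s]$, and $c\in P_i$,*

$$\mathbb E\|x-\mathcal T(x)\|_1\le(5+2\ln s)(5+2\ln|P_i|)\,\|x-c\|_1 .$$

Taking $c$ to be the center nearest to $x$ gives Theorem 1.1 of Anonymous (2027). Throughout, $\log t$ inside asymptotic notation means $\max(1,\ln t)$.

The idea is to look at the cut at which $x$ loses the center $c$. Given that cut and the sequence of all the other cuts, at most two centers can replace $c$, wherever the cut is placed in the sequence. A center $c'$ can do so only if the cut is placed before $c$ and $c'$ are separated. The number of such positions is about $d/\|c-c'\|_1$, which cancels the extra cost $\|c-c'\|_1$. The logarithm comes from a union bound over $c'$.

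Sections 3–5 contain the whole proof. Appendix A deduces the theorem of Anonymous (2027) on ranked centers, and Appendix B sharpens the constants.

## 2 PRIOR WORK

Moshkovitz et al. (2020) proved an upper bound of $O(k)$ and a lower bound of $\Omega(\log k)$ for trees with $k$ leaves. Gamlath et al. (2021), Makarychev and Shan (2021), and Esfandiari et al. (2022) obtained polylogarithmic ratios using random cuts. Makarychev and Shan (2023) improved the ratio to $2\ln k+2$. Gupta et al. (2023) proved $(1+o(1))\ln k$ using exponential clocks. By a separate and more technical argument, they also proved the tight bound $1+H_{k-1}$, where $H_n=\sum_{j=1}^n1/j$.

The exponential-clock proof of Gupta et al. (2023, Section 2) is the closest to ours, and we borrow its starting point. One sums over the cuts that separate $x$ from its center, and observes that a cut has no influence on the competition among the centers on one of its sides. This observation, our Fact 3.2, also underlies the analyses of Makarychev and Shan (2023) and Anonymous (2027, Lemma A.4). Gupta et al. continue with a quantile estimate for each distant center and an entropy bound. We replace these steps by a bound on a single maximum. Our summation over the position of a deleted cut is a discrete form of the Mecke equation (Last and Penrose, 2017), though we do not need that result.

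The two-stage design of the algorithm is due to Anonymous (2027). What is new in the algorithm is the rule for representatives. We make no claim about their original rule or their game.

## 3 PRELIMINARIES

After translating and scaling, we may assume that $C\subseteq[0,1]^d$. The point $x$ may lie anywhere in $\mathbb R^d$. From now on, $\|\cdot\|$ is the $\ell_1$ norm.

A *cut* $(j,\theta)$ has two *sides*, $\{x:x_j\le\theta\}$ and $\{x:x_j>\theta\}$. It *separates* points on different sides, and it *splits* a set if it separates two of its points. A *random cut* is uniform on $[d]\times[0,1]$. For all $x,x'\in\mathbb R^d$,

$$\Pr(\text{a random cut separates }x\text{ and }x')\le\|x-x'\|/d, \tag{1}$$

with equality if both points lie in $[0,1]^d$.

Let $\omega=(\omega_1,\omega_2,\dots)$ be a sequence of independent random cuts, and let $\omega^{-n}$ be this sequence with its $n$th term deleted. For distinct centers $b,c$, let $\tau^\omega(b,c)$ be the index of the first cut separating them. It is geometric with parameter $\|b-c\|/d$, and hence finite almost surely.

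**Random cuts.** For nonempty $A\subseteq C$, define the tree $\mathcal T^\omega_A$ recursively. If $|A|=1$, it is a leaf labeled by the center in $A$. Otherwise, its root holds the first cut of $\omega$ that splits $A$, and its subtrees are the trees of the two parts, built from the same $\omega$. This is the usual RANDOMCUTS tree. It has $|A|$ leaves, and $\mathcal T_A^\omega(c)=c$ for $c\in A$. We omit the superscript when it is $\omega$.

Say that $x$ *prefers* $b$ to $c$ if the first cut separating $b$ and $c$ has $x$ on the side of $b$.

**Fact 3.1.** *$\mathcal T_A(x)$ is the unique center of $A$ that $x$ prefers to every other center of $A$.*

*Proof.* At most one center has this property. The root cut is the first to split $A$, so $x$ prefers each center on its own side of that cut to each center on the other side. Now apply induction to the subtree that $x$ enters. □

**Fact 3.2.** *Let $b=\mathcal T^\omega_A(x)$, let $n\ge1$, and let $B$ be the side of $\omega_n$ containing $b$. Then $b=\mathcal T^{\omega^{-n}}_{A\cap B}(x)$.*

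*Proof.* The cut $\omega_n$ separates no two centers of $A\cap B$, so deleting it changes no preference among them. Apply Fact 3.1. □

## 4 PRIORITY-AWARE CLUSTERING WITH SHARED CUTS

The algorithm of Anonymous (2027) builds $\mathcal T_C$, gives each leaf one representative from every class, and separates these representatives by fresh random cuts. A representative is drawn uniformly from the class members in the deepest ancestor of the leaf that still contains any. The pool from which it is drawn therefore depends on *when* the class was cut off, and the analysis has to track this time.

We instead build a tree for each class from the same cuts as $\mathcal T_C$, and let that tree classify the center of the leaf.

> **Algorithm SHAREDCUTS**
>
> **Input:** Classes $P_1,\dots,P_s$ partitioning $C$.
> **Output:** A threshold tree $\mathcal T$.
>
> 1. Build $\mathcal T_C,\mathcal T_{P_1},\dots,\mathcal T_{P_s}$ from one sequence $\omega$ of random cuts.
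> 2. For each $y\in C$, let $R_y=\{\mathcal T_{P_1}(y),\dots,\mathcal T_{P_s}(y)\}$.
> 3. Draw an independent sequence $\omega'$. For each $y\in C$, replace the leaf of $\mathcal T_C$ labeled $y$ by $\mathcal T^{\omega'}_{R_y}$. Return the resulting tree.

The classes are disjoint, so $|R_y|=s$ and the output has $sk$ leaves.

For the running time, note that the trees use only those cuts that are the first to separate some pair of centers. Each such cut refines the partition of $C$ into groups of centers not yet separated, so each sequence contains at most $k-1$ of them. Given the earlier ones, the next is uniform over the cuts that split some current group. This set is a union of at most $kd$ intervals, so we can sample from it directly in polynomial time.

## 5 ANALYSIS OF THE ALGORITHM

### 5.1 Proof of Theorem 1.1

One lemma controls both the representatives and the subtrees attached in Step 3.

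**Lemma 5.1.** *Let $C\subseteq[0,1]^d$ be finite, let $a\in P\subseteq C$, and build $\mathcal T_P$ and $\mathcal T_C$ from the same random cuts. For every $x\in\mathbb R^d$,*

$$\mathbb E\|x-\mathcal T_P(\mathcal T_C(x))\|\le(5+2\ln|P|)\,\|x-a\|.$$

When both sets equal $A$, we have $\mathcal T_A(\mathcal T_A(x))=\mathcal T_A(x)$, and the lemma reads

$$\mathbb E\|x-\mathcal T_A(x)\|\le(5+2\ln|A|)\min_{a\in A}\|x-a\|. \tag{2}$$

We deduce the theorem first.

*Proof of Theorem 1.1.* The size and running time were checked in Section 4. Condition on $\omega$ and let $y=\mathcal T_C(x)$. Then $\mathcal T(x)=\mathcal T^{\omega'}_{R_y}(x)$ and $\mathcal T_{P_i}(y)\in R_y$, so (2) gives

$$\mathbb E\big[\|x-\mathcal T(x)\|\;\big|\;\omega\big]\le(5+2\ln s)\,\|x-\mathcal T_{P_i}(\mathcal T_C(x))\|.$$

Take expectations and apply Lemma 5.1 with $P=P_i$ and $a=c$. □

### 5.2 Proof of Lemma 5.1

The case $|P|=1$ is trivial, so assume $|P|\ge2$. Write $y=\mathcal T_C(x)$ and $z=\mathcal T_P(y)$. We will bound $\mathbb E\|z-a\|$.

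**Step 1: Two candidates.** For a cut $\eta$ and a sequence of cuts $\sigma$, define a set $Z(\eta,\sigma)$ as follows. Let $B$ be the side of $\eta$ containing $x$. If $a\in B$ or $C\cap B=\varnothing$, let $Z(\eta,\sigma)=\varnothing$. Otherwise, let

$$Z(\eta,\sigma)=\Big\{\mathcal T^\sigma_{P\cap B'}\big(\mathcal T^\sigma_{C\cap B}(x)\big)\;:\;B'\text{ is a side of }\eta\text{ that meets }P\Big\}\setminus\{a\}.$$

This set consists of at most two centers of $P\setminus\{a\}$, and it is empty unless $\eta$ separates $x$ from $a$.

**Claim 5.2.** *If $z\ne a$, there is an $n\ge1$ such that $z\in Z(\omega_n,\omega^{-n})$ and $\tau^{\omega^{-n}}(a,z)\ge n$.*

*Proof.* Since $\mathcal T_P(a)=a$, we have $y\ne a$. Let $n=\tau^\omega(a,y)$.

By Fact 3.1, $x$ prefers $y$ to $a$. Thus one side $B$ of $\omega_n$ contains $x$ and $y$ but not $a$. Let $B'$ be the side containing $z$. Two applications of Fact 3.2 give

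$$y=\mathcal T^{\omega^{-n}}_{C\cap B}(x)\qquad\text{and}\qquad z=\mathcal T^{\omega^{-n}}_{P\cap B'}(y).$$

Hence $z\in Z(\omega_n,\omega^{-n})$.

By Fact 3.1 again, $y$ prefers $z$ to $a$. The first cut separating $a$ from $z$ therefore also separates $a$ from $y$, so it is not among $\omega_1,\dots,\omega_{n-1}$. These are also the first $n-1$ cuts of $\omega^{-n}$. □

**Step 2: Summing over the position of the cut.** By the claim,

$$\|z-a\|\le\sum_{n\ge1}\ \sum_{c\in Z(\omega_n,\omega^{-n})}\|c-a\|\;\mathbf 1\{\tau^{\omega^{-n}}(a,c)\ge n\}.$$

Let $\eta$ be a random cut independent of $\omega$. For each fixed $n$, the pair $(\omega_n,\omega^{-n})$ has the same distribution as $(\eta,\omega)$. Take expectations, make this substitution in each of the nonnegative terms, and use $\sum_{n\ge1}\mathbf 1\{\tau\ge n\}=\tau$. This gives

$$\mathbb E\|z-a\|\le\mathbb E\sum_{c\in Z(\eta,\omega)}\|c-a\|\;\tau^\omega(a,c).$$

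Define

$$p_c=\|c-a\|/d\qquad\text{and}\qquad M=\max_{c\in P\setminus\{a\}}p_c\,\tau^\omega(a,c).$$

The last sum is at most $2dM\cdot\mathbf 1\{\eta\text{ separates }x\text{ and }a\}$. Since $M$ is independent of $\eta$, inequality (1) yields

$$\mathbb E\|z-a\|\le2\,\mathbb E[M]\,\|x-a\|. \tag{3}$$

**Step 3: A union bound.** The index $\tau^\omega(a,c)$ is geometric with parameter $p_c\le1$. So, for $u\ge0$,

$$\Pr\big(p_c\,\tau^\omega(a,c)>1+u\big)=(1-p_c)^{\lfloor(1+u)/p_c\rfloor}\le e^{-(1+u)+p_c}\le e^{-u}.$$

Consequently,

$$\mathbb E[M]\le1+\int_0^\infty\min\{1,|P|e^{-u}\}\,du=2+\ln|P|.$$

Combining this with (3) and $\|x-z\|\le\|x-a\|+\|z-a\|$ proves the lemma. □

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A RANKED CENTERS

Lemma 5.1 also gives Theorem 1.2 of Anonymous (2027). We use their doubly exponential classes and their device of inserting one center into every leaf. Three rounds of grouping suffice in place of their recursion.

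**Theorem A.1.** *Given centers $c_1,\dots,c_k\in\mathbb R^d$, one can sample in polynomial time a threshold tree $\mathcal T$ with the following properties for every $\varepsilon>0$. It has $O_\varepsilon(k(\log\log k)^{1+\varepsilon})$ leaves, and for all $x\in\mathbb R^d$ and $i\in[k]$,*

$$\mathbb E\|x-\mathcal T(x)\|\le O_\varepsilon\big(\log i\,(\log\log\log i)^{1+\varepsilon}\big)\,\|x-c_i\|.$$

*Proof.* Call an algorithm an *$(L,\alpha)$-scheme* if, on every list of $k$ centers, it returns a tree with at most $L(k)$ leaves that satisfies $\mathbb E\|x-\mathcal T(x)\|\le\alpha(i)\|x-c_i\|$ for all $x$ and $i$. Its running time must be polynomial in $k$, $d$, and $L(k)$.

**A crude scheme.** Start with one leaf labeled $c_k$. For $j=k-1,\dots,1$, replace each leaf, with label $b$ say, by a fresh RANDOMCUTS tree on $\{b,c_j\}$. Since $5+2\ln2<7$, inequality (2) shows that the conditional expected cost of $x$ after this step is at most $7$ times the smaller of its previous cost and $\|x-c_j\|$. We obtain a scheme with $L_0(k)=2^k$ and $\alpha_0(i)=7^i$.

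**Improving a scheme.** Let $f(i)$ be the least $j\ge1$ with $i\le2^{2^j}$. Put $P_j=\{c_i:f(i)=j\}$ for $1\le j\le f(k)$, so that $|P_{f(i)}|\le\max(4,i^2)$. Run SHAREDCUTS on these classes, but in Step 3 apply an $(L_r,\alpha_r)$-scheme, with fresh randomness, to the list $\mathcal T_{P_1}(y),\dots,\mathcal T_{P_{f(k)}}(y)$. Conditioning on $\omega$ and applying Lemma 5.1, as in Section 5.1, gives a scheme with

$$L_{r+1}(k)=k\,L_r(f(k)),\qquad\alpha_{r+1}(i)=O(\log i)\,\alpha_r(f(i)).$$

**Three rounds.** Since $2^{f(t)}=O(\log t)$, we have $L_1(t)=O(t\log t)$ and $\alpha_1(t)=O(\log^4t)$. Since $f(t)=O(\log\log t)$, it follows that

$$L_2(t)=O_\varepsilon(t^{1+\varepsilon}),\qquad\alpha_2(t)=O_\varepsilon\big((\log t)^{1+\varepsilon}\big).$$

One more round gives the stated bounds for $L_3$ and $\alpha_3$. As $L_3(k)$ is polynomial in $k$, so is the running time. □

## B SHARPER CONSTANTS

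This appendix replaces the union bound in Step 3 by a correlation inequality. It uses two standard facts, neither of which is needed for Theorem 1.1 or Theorem A.1.

- **Coloring theorem** (Kingman, 1992). Give the arrivals of a rate-one Poisson process independent colors from a finite set, with color $S$ having probability $q_S$. Then the color classes are independent Poisson processes with rates $q_S$.
- **Harris's inequality** (Harris, 1960). If events $E_1,\dots,E_r$ are each decreasing in the same finite family of independent real random variables, then $\Pr(\bigcap_jE_j)\ge\prod_j\Pr(E_j)$.

**Theorem B.1.** *Lemma 5.1 holds with the factor $1+2H_{|P|-1}$, and (2) holds with the factor $1+H_{|A|-1}$. Hence Theorem 1.1 holds with the factor $(1+H_{s-1})(1+2H_{|P_i|-1})$.*

The assertion about (2) is the tight bound of Gupta et al. (2023).

*Proof.* Use the notation of Section 5.2, with $m=|P|\ge2$. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrivals of a rate-one Poisson process independent of $\omega$. For $c\in P\setminus\{a\}$, put $Y_c=p_c\,\Gamma_{\tau(a,c)}$. Then $\mathbb E[Y_c\mid\omega]=p_c\,\tau(a,c)$, so $\mathbb E[M]\le\mathbb E\max_cY_c$.

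Color the $n$th arrival by the set of centers in $P$ that $\omega_n$ separates from $a$. For each color $S$ of positive probability, let $X_S$ be its first arrival time. The $X_S$ are independent exponential variables, and the rates of those with $c\in S$ sum to $p_c$. Thus $Y_c=p_c\min_{S\ni c}X_S$ is exponential with mean one, and the event $\{Y_c\le u\}$ is decreasing in the $X_S$. By Harris's inequality,

$$\mathbb E[M]\le\int_0^\infty\Big(1-(1-e^{-u})^{m-1}\Big)\,du=\int_0^1\frac{1-v^{m-1}}{1-v}\,dv=H_{m-1}.$$

With (3) and the triangle inequality, this proves the first assertion.

If $P=C$, then $z=y$, so $B'=B$ in the proof of Claim 5.2. We may then allow only $B'=B$ in the definition of $Z$. This leaves at most one candidate and removes the factor $2$ from (3), which proves the second assertion. The third follows as in Section 5.1. □
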